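# Exactly Optimal Adaptive Stepsizes under Hölder Growth and Shrinking Subgradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex minimization under Hölder growth of order $p$ when subgradients shrink near the solution set, in the sense that $\|g\|\le L\operatorname{dist}(x,X^\star)^s$. The distance-certified subgradient method (DC-SG) of Weraarchakul and Zheng adapts to this condition without knowing $L$ or the optimal value. We ask what such adaptivity must cost. We determine the exact minimax distance after every number of iterations, and prove that for $p\ge2$ the cost is zero if and only if $s\le1$. In that range, a single stepsize rule that uses no function values attains the minimax bound exactly, at every iteration and for every $L$ at once. For $s>1$, no first-order method does so for even two values of $L$. A second rule, which does not know $s$ either, attains the sharp asymptotic constant whenever $p\ge2$ and $s<p-1$. We also show that, for $s\le1$, the convergence exponent of DC-SG is $1+s$ times the one previously established.

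## 1 Introduction

We consider the problem

$$\min_{x\in C}f(x),$$

where $f:\mathbb R^n\to\mathbb R$ is convex and $C$ is closed and convex. We assume that the solution set $X^\star$ is nonempty, and write $f^\star$ for the optimal value and $d(x)=\operatorname{dist}(x,X^\star)$.

The Hölder growth condition $f(x)-f^\star\ge c\,d(x)^p$ allows subgradient methods to converge faster than their classical rate [3, 4, 5]. For $L$-Lipschitz functions, the best possible guarantee is known exactly. Wang [2] showed that it is attained by the Polyak stepsize, which needs $f^\star$, and for large $L$ by a decaying schedule, which needs $L$.

Weraarchakul and Zheng [1] introduced DC-SG, which needs neither. It propagates an upper certificate for the squared distance and sets each stepsize from that certificate and the observed subgradient norm. For all sufficiently large $L$, its recursion [1, Lemma 4] coincides with Wang's lower bound. Thus, in the Lipschitz case, not knowing $L$ costs nothing, not even a constant factor.

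The same paper considers shrinking subgradients, $\|g\|\le L\,d(x)^s$. It bounds the squared distance by $O(k^{-1/(p-1-s)})$ for $s<p-1$, and obtains a linear rate governed by $(c/L)^2$ for $s=p-1$. This suggests a question:

> When subgradients shrink, can one method still be exactly minimax optimal for every $L$ at once?

The benchmark turns out to be the following sequence, where $R\ge d(x_0)$:

$$M_0(L)=R^2,\qquad M_{k+1}(L)=M_k(L)-\Big(\frac{(1+s)c}{L}\Big)^{\frac2{1+s}}M_k(L)^{\frac p{1+s}}.\tag{1}$$

For $L$ above an explicit threshold, we prove the following.

- **Exact adaptivity.** For $p\ge2$ and $s\le1$, a stepsize computed from $p,c,s,R,k$ and $\|g_k\|$ guarantees $d(x_k)^2\le M_k(L)$ for all $k$ and $L$ (Theorem 1).
- **Exact optimality.** For all $p$ and $s$, the minimax squared distance equals $M_k(L)$, even if $L$ and $f^\star$ are known (Theorem 2).
- **Limits.** Exact adaptivity is impossible for $s>1$. Without function values, the assumption $p\ge2$ cannot be dropped either (Theorem 3).
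- **Unknown exponent.** For $p\ge2$, one explicit rule guarantees $(1+o(1))M_k(L)$ for all $L$ and all $s<p-1$ (Theorem 4).
- **The rate of DC-SG.** For $s\le1$, DC-SG is optimal up to constants. Its certificate decays as $k^{-(1+s)/(p-1-s)}$ when $s<p-1$ (Theorem 5).

Section 2 develops two one-step inequalities. Section 3 presents the new method. Section 4 proves the remaining results and compares them with earlier work, and Section 5 concludes.

## 2 Preliminaries

Fix $p\ge1$ and $c,R>0$, and use the convention $0^0=1$.

**Definition 1 (Problem class).** For $L>0$ and $0\le s\le p-1$, the class $\mathcal F(L,s)$ consists of all instances $(f,C,x_0)$, in any dimension, such that $x_0\in C$, $d(x_0)\le R$, and

$$f(x)-f^\star\ge c\,d(x)^p\quad\text{for all }x\in C\text{ with }d(x)\le R,\tag{2}$$

$$\|g\|\le L\,d(x)^s\quad\text{for all }x\in\mathbb R^n\text{ with }d(x)\le R\text{ and all }g\in\partial f(x).\tag{3}$$

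In [1], the bound (3) is used only at the iterates. We need it throughout a neighborhood of $X^\star$. It holds in this form for the power objectives in [1]. It also holds whenever $\nabla f$ is $s$-Hölder and vanishes on $X^\star$.

We use the notation

$$r=1+s,\qquad\gamma=\frac pr,\qquad b=b(L)=\Big(\frac{rc}L\Big)^{2/r},\qquad\omega(t)=\frac{Lt^r}r,\qquad\rho(d)=\omega^{-1}(cd^p)=\sqrt b\,d^\gamma.$$

Then (1) reads $M_{k+1}=M_k-bM_k^\gamma$. Throughout, we assume

$$L\ge L_0:=rc\,\gamma^rR^{p-r},\qquad\text{equivalently}\qquad bR^{2\gamma-2}\le\gamma^{-2}.\tag{4}$$

This says that $\rho'(R)\le1$. For $s=0$ it is the standing assumption of [2], and it can always be arranged by increasing $L$.

Under (4), the map $e\mapsto e-be^\gamma$ is nonnegative and nondecreasing on $[0,R^2]$. Hence $M_k(L)$ is nondecreasing in $L$ and tends monotonically to zero in $k$. It is positive unless $\gamma=1$ and $L=L_0$. If $\gamma>1$, then $M_{k+1}^{1-\gamma}-M_k^{1-\gamma}\to(\gamma-1)b$. Therefore

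$$M_k\sim\big((\gamma-1)bk\big)^{-\frac{1+s}{p-1-s}}\ \text{ if }s<p-1,\qquad M_k=\Big(1-\big(\tfrac{pc}L\big)^{2/p}\Big)^kR^2\ \text{ if }s=p-1.\tag{5}$$

A *first-order method* chooses $x_k$ deterministically from the earlier answers $f(x_j)$ and $g_j\in\partial f(x_j)$. The oracle may return any subgradient. We write $e_k=d(x_k)^2$ and $h_k=\|g_k\|$.

**Definition 2 (Exactness).** A method is *exact for $(L,s)$* if $e_k\le M_k(L)$ for all $k$ on every instance in $\mathcal F(L,s)$.

All our upper bounds concern the projected subgradient iteration $x_{k+1}=P_C(x_k-\alpha_kg_k)$. If $g_k=0$, then $x_k$ is optimal and the method stays there, so we assume $h_k>0$.

The first lemma adds one term to the usual distance recursion. For $s>0$, let $\omega^*(h)=\frac sr\,h\,(h/L)^{1/s}$ be the conjugate of $\omega$. For $s=0$ and $h\le L$, let $\omega^*(h)=0$.

**Lemma 1 (Refined distance recursion).** On $\mathcal F(L,s)$, if $e_k\le R^2$ and $\alpha_k\ge0$, then

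$$e_{k+1}\le e_k-2\alpha_k\big(f(x_k)-f^\star+\omega^*(h_k)\big)+\alpha_k^2h_k^2.\tag{6}$$

*Proof.* Let $x^\star=P_{X^\star}(x_k)$. Since $P_C$ is nonexpansive,

$$e_{k+1}\le e_k-2\alpha_k\langle g_k,x_k-x^\star\rangle+\alpha_k^2h_k^2.$$

For $s=0$, convexity finishes the proof. For $s>0$, let $\xi=(h_k/L)^{1/s}$, which is at most $R$ by (3), and set $y=x^\star+\xi g_k/h_k$. Integrating (3) from $x^\star$ to $y$ gives $f(y)\le f^\star+\omega(\xi)$. Combining this with $f(y)\ge f(x_k)+\langle g_k,y-x_k\rangle$ yields

$$\langle g_k,x_k-x^\star\rangle\ge f(x_k)-f^\star+\xi h_k-\omega(\xi)=f(x_k)-f^\star+\omega^*(h_k).\qquad\square$$

The comparison point $y$ is classical in the analysis of normalized steps [6, 7]. For $s=1$, the last inequality appears in Goujaud, Taylor and Dieuleveut [8]. The next lemma is the key to adaptivity.

**Lemma 2 (Factorization).** Let $s\le1$ and $\Delta>0$, and put $t=\omega^{-1}(\Delta)$ and $A=t^2/(r\Delta)$. For all $\alpha\ge0$ and $h>0$, with $h\le L$ if $s=0$,

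$$\alpha^2h^2-2\alpha\big(\Delta+\omega^*(h)\big)\le-t^2+(\alpha-A)(\alpha h^2-r\Delta).\tag{7}$$

*Proof.* After expanding the right side, it suffices to show that $(1-s)\Delta+2\omega^*(h)\ge Ah^2$. Let $q=h/(Lt^s)$. Since $Lt^s=r\Delta/t$, we have $Ah^2=r\Delta q^2$. If $s=0$, the claim follows from $q\le1$. Otherwise $\omega^*(h)=s\Delta q^{r/s}$, and the claim becomes

$$\frac{1-s}r+\frac{2s}r\,q^{r/s}\ge q^2.\tag{8}$$

This is the weighted AM–GM inequality. $\square$

## 3 A multi-certificate subgradient method (MC-SG)

In this section, $p\ge2$ and $0\le s\le1$ unless stated otherwise.

### 3.1 Stepsize design

DC-SG propagates a single distance certificate. We instead keep one conditional certificate for each $\ell\ge L_0$: *if the instance lies in $\mathcal F(\ell,s)$, then $e_k\le M_k(\ell)$.* We seek one stepsize that propagates all of them. Define

$$A_k(\ell)=\frac{b(\ell)\,M_k(\ell)^{\gamma-p/2}}{rc},\qquad D_k(\ell)=rc\,M_k(\ell)^{p/2}.$$

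Lemma 2 indicates that the certificate for $\ell$ survives a step if

$$\big(\alpha_k-A_k(\ell)\big)\big(\alpha_kh_k^2-D_k(\ell)\big)\le0.\tag{9}$$

These infinitely many conditions are compatible because $A_k$ and $D_k$ move in opposite directions.

**Lemma 3 (Opposite monotonicity).** On $[L_0,\infty)$, both $A_k$ and $D_k$ are continuous, $A_k$ is nonincreasing, and $D_k$ is nondecreasing. As $\ell\to\infty$, we have $A_k\to0$ and $D_k\to rcR^p$. Moreover, $pcR^{p-2}A_k\le1$.

By this lemma, the minimum in the following method is attained.

> **Algorithm 1: MC-SG**
>
> **Input:** $x_0\in C$ and the parameters $p,c,s,R$.
>
> For $k=0,1,\dots$:
> 1. Choose $g_k\in\partial f(x_k)$ and set $h_k=\|g_k\|$.
> 2. Compute $\ell_k=\min\{\ell\ge L_0:\ A_k(\ell)h_k^2\le D_k(\ell)\}$.
> 3. Set $\alpha_k=A_k(\ell_k)$ and $x_{k+1}=P_C(x_k-\alpha_kg_k)$.

Step 2 is a monotone scalar search and makes no oracle calls. The stepsize depends on the past only through the counter $k$.

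### 3.2 Guarantee and explicit updates

**Theorem 1 (Exact adaptivity).** Let $p\ge2$ and $0\le s\le1$. Then MC-SG is exact for $(L,s)$ for every $L\ge L_0$.

The rule is especially simple when $p=2$ and $s=1$. This case includes unconstrained smooth convex problems with quadratic growth. With $\mu=2c$, we have $L_0=\mu$ and $A_k(\ell)=1/\ell$.

**Corollary 1 (Quadratic growth).** Let $p=2$, $s=1$ and $\mu=2c$. Choose $\alpha_k$ as the largest $\alpha\in(0,1/\mu]$ satisfying

$$\alpha\|g_k\|^2\le\mu R^2(1-\mu\alpha)^k.$$

Then $e_k\le(1-\mu/L)^kR^2$ on $\mathcal F(L,1)$, for every $L\ge\mu$ and every $k$.

### 3.3 Proofs of Lemma 3 and Theorem 1

*Proof of Lemma 3.* Continuity, the two limits, and the monotonicity of $D_k$ follow from (1) and (4). Put $\sigma_k=bM_k^{\gamma-1}$. Then

$$M_{k+1}=(1-\sigma_k)M_k,\qquad\sigma_{k+1}=\sigma_k(1-\sigma_k)^{\gamma-1},\qquad\sigma_0\le\gamma^{-2}.\tag{10}$$

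The map $\sigma\mapsto\sigma(1-\sigma)^{\gamma-1}$ is nondecreasing on $[0,1/\gamma]$. By induction, $\sigma_k$ is nonincreasing in $\ell$. Since $p\ge2$, so is $A_k=\sigma_kM_k^{1-p/2}/(rc)$.

Finally, $s\le1$ gives $\gamma\ge p/2$. Hence $pcR^{p-2}A_k\le\gamma bR^{2\gamma-2}\le1$. $\square$

*Proof of Theorem 1.* Fix $L\ge L_0$. We first verify (9) at $\ell=L$.

- If $L\ge\ell_k$, then $\alpha_k\ge A_k(L)$ and $\alpha_kh_k^2\le D_k(\ell_k)\le D_k(L)$.
- If $L<\ell_k$, then $\alpha_k\le A_k(L)$. Also $\ell_k>L_0$, so continuity gives $\alpha_kh_k^2=D_k(\ell_k)\ge D_k(L)$.

Now take an instance in $\mathcal F(L,s)$ and assume $e_k\le M_k:=M_k(L)$. If $M_k=0$, then $s=1$ and $g_k=0$, so there is nothing to prove. Otherwise, Lemma 3 shows that $e\mapsto e-2\alpha_kce^{p/2}$ is nondecreasing on $[0,R^2]$. We use (2), (6), and then (7) with $\Delta=cM_k^{p/2}$:

$$\begin{aligned}
e_{k+1}&\le M_k-2\alpha_k\big(cM_k^{p/2}+\omega^*(h_k)\big)+\alpha_k^2h_k^2\\
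&\le M_k-bM_k^\gamma+\big(\alpha_k-A_k(L)\big)\big(\alpha_kh_k^2-D_k(L)\big)\le M_{k+1}.\qquad\square
\end{aligned}$$

**Remark 1 (Known optimal value).** Let $s\le1$, let $p\ge1+s$ be arbitrary, and put $\Delta_k=f(x_k)-f^\star$. The scaled Polyak stepsize $\alpha_k=(1+s)\Delta_k/h_k^2$ makes the product in (7) vanish for $\Delta=\Delta_k$. Hence

$$e_{k+1}\le e_k-\omega^{-1}(\Delta_k)^2\le e_k-be_k^\gamma,$$

and this rule is exact for every $L\ge L_0$. For $s=1$, it is the doubled Polyak stepsize studied for smooth functions in [9].

## 4 Minimax rates and the limits of adaptivity

### 4.1 The exact minimax rate

**Theorem 2 (Minimax rate).** Let $0\le s\le p-1$ and $L\ge L_0$.

1. The stepsize $\alpha_k=\omega^{-1}(f(x_k)-f^\star)/h_k$ is exact for $(L,s)$.
2. Consider any first-order method, which may know all parameters and $f^\star$. For every $N$ and $n\ge2N+1$, some instance in $\mathcal F(L,s)$ with $C=\mathbb R^n$ has $e_k\ge M_k(L)$ for all $k\le N$.

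The lower bound composes $\omega$ with a version of Wang's hard Lipschitz function [2]. We build that function with a resisting oracle [10], which removes the span assumption made in [2].

*Proof.* For the first part, let $t=\omega^{-1}(f(x_k)-f^\star)$. Young's inequality $\omega(t)+\omega^*(h_k)\ge th_k$ and (6) give $e_{k+1}\le e_k-t^2\le e_k-be_k^\gamma$. Induction finishes the argument.

For the second part, we may assume $M_{N-1}>0$, since indices with $M_k=0$ need no proof. Put $R_k=\sqrt{M_k}$ and $\rho_k=\rho(R_k)$, so that $R_{k+1}^2=R_k^2-\rho_k^2$. Extend $\rho$ beyond $R$ by its tangent line. The extension is convex, increasing and $1$-Lipschitz.

*The oracle.* Take $x_0=0$. When $x_k$ is produced, choose a unit vector $v_k$ orthogonal to

$$W_k=\operatorname{span}\{x_0,\dots,x_k,v_0,\dots,v_{k-1}\},$$

and set

$$y_k=\sum_{j<k}\rho_jv_j,\qquad d_k=\sqrt{\|x_k-y_k\|^2+R_k^2}.$$

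For $k<N$, define

$$u_k=\frac{\rho'(d_k)(x_k-y_k)-R_kv_k}{d_k},\qquad a_k(x)=\rho(d_k)+\langle u_k,x-x_k\rangle.$$

Note that $\|u_k\|\le1$. Let $F_k=\max_{j\le k}a_j(x_k)$, attained at an index $j$. The oracle returns the value $\omega(F_k)$ and the vector $\omega'(F_k)u_j$. Once $x_N$ is produced, set

$$x^\star=y_N+R_Nv_N,\qquad F(x)=\max\Big\{\rho(\|x-x^\star\|),\ \max_{j<N}a_j(x)\Big\},\qquad f=\omega\circ F.$$

*The answers are correct.* The vector $x^\star-y_k$ is orthogonal to $W_k$ and has norm $R_k$. Therefore

$$\|x_k-x^\star\|^2=d_k^2=\|x_k-y_k\|^2+M_k.\tag{11}$$

On $W_k$, the function $a_k$ is the tangent at $x_k$ of the convex function $\rho(\|\cdot-x^\star\|)$. Hence $a_k(x_i)\le\rho(d_i)=a_i(x_i)$ for $i\le k$. It follows that $F(x_i)=F_i$, and that each returned vector is a subgradient of $f$.

*The instance lies in the class.* Convexity and $\rho(0)=0$ give

$$a_k(x^\star)=\rho(d_k)+\rho'(d_k)\Big(\frac{R_k^2}{d_k}-d_k\Big)-\frac{R_k}{d_k}\rho_k\le\rho\Big(\frac{R_k^2}{d_k}\Big)-\frac{R_k}{d_k}\rho(R_k)\le0.$$

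Thus $F(x^\star)=0$, the point $x^\star$ is the unique minimizer, and (2) holds. Since $F$ is $1$-Lipschitz, every subgradient of $f$ at $x$ has norm at most $\omega'(F(x))\le L\|x-x^\star\|^s$. Finally $\|x^\star\|=R$, and (11) proves the claim. $\square$

### 4.2 When exact adaptivity is impossible

**Theorem 3 (Limits of exact adaptivity).**

- **(a)** Let $s>1$ and $L'>L\ge L_0$. No first-order method is exact for both $(L,s)$ and $(L',s)$, even if it knows $f^\star$.
- **(b)** Let $(p-1)^2<s\le p-1$, which forces $1<p<2$. Let $L>L_0$, and let $L'>L$ be sufficiently close to $L$. No method that ignores function values is exact for both $(L,s)$ and $(L',s)$.
- **(c)** No first-order method is exact for all large $L$ at two different exponents $s$.

*Proof.* Run a method that is exact for $(L,s)$ against the oracle of Theorem 2. Equation (11) forces $x_k=y_k$ for $k\le N$. The returned subgradients are then

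$$g_k=-H_kv_k,\qquad H_k=L\rho_k^s=\frac{rcM_k^{p/2}}{\rho_k}.$$

*Part (c).* The first answer is $(cR^p,-H_0v_0)$, and it forces $\|x_1\|=(1+s)cR^p/H_0$. For each $s$, every large value of $H_0$ arises from some large $L$. Two exponents therefore force different responses to the same answer.

*A second instance.* For (a) and (b), we construct an instance in $\mathcal F(L',s)$ with the same subgradients. Let $\theta=(L/L')^{1/s}$ and $B_0=R^2$, and define

$$m_k=\frac{\rho_k}r\Big((B_k/M_k)^{p/2}+s\theta\Big),\qquad B_{k+1}=B_k-2\rho_km_k+\rho_k^2.\tag{12}$$

Let $\psi_k(t)$ equal $0$ for $t\le0$ and $L't^r/r$ on $[0,\theta\rho_k]$, and continue it by its tangent line. That line has slope $H_k$. If $m_k\ge\theta\rho_k$, then $\psi_k(m_k)=cB_k^{p/2}$. Set

$$\tilde x=\sum_{k<N}m_kv_k+\Big(R^2-\sum_{k<N}m_k^2\Big)^{1/2}v_N,\qquad\tilde f(x)=\max\Big\{c\|x-\tilde x\|^p,\ \max_{k<N}\psi_k(\langle v_k,\tilde x-x\rangle)\Big\}.$$

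Suppose that, for all $j<k<N$ and all $i<N$,

$$\sum_{l<N}m_l^2\le R^2,\qquad m_i\ge\theta\rho_i,\qquad B_k\le B_j,\qquad\psi_j(m_j-\rho_j)\le cB_k^{p/2}.\tag{13}$$

Then $\tilde f$ has minimum $0$ at $\tilde x$. It lies in $\mathcal F(L',s)$, because $\psi_k'(t)\le L'|t|^s$ and $pcR^{p-r}\le L_0$. Moreover, $\|y_k-\tilde x\|^2=B_k$, and the $k$th piece is active at $y_k$ with gradient $-H_kv_k$. A method that cannot distinguish $\tilde f$ from $f$ therefore has $e_N=B_N$. It remains to arrange (13) and $B_N>M_N(L')$.

*Part (a).* Take $N=1$. Then $\theta\rho_0\le m_0\le\rho_0\le R$, so (13) holds. The two instances also share their value at $x_0$ and their optimal value. Since $2s/r>1$, Bernoulli's inequality gives

$$B_1=R^2-\rho_0^2\Big(1+\frac{2s}r(\theta-1)\Big)>R^2-\rho_0^2\,\theta^{2s/r}=M_1(L').$$

*Part (b).* Write $L'=Le^\varepsilon$ and $\eta_k=\frac p2\frac{d\log M_k}{d\log L}$. With $\sigma_k$ as in (10), differentiating (1) gives

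$$\eta_0=0,\qquad\eta_{k+1}=\eta_k+\frac{\sigma_k}{1-\sigma_k}\big(\gamma-(\gamma-1)\eta_k\big).$$

We have $\gamma\sigma_k<1$, and $\sum\sigma_k=\infty$ because $M_k\to0$. Thus $\eta_k$ increases to $p/(p-r)$, interpreted as $+\infty$ when $p=r$.

Fix $N$ and let $\varepsilon\downarrow0$. Define $\tau$ by $e^\tau=(M_k(L')/M_k)^{p/2}$, so that $\tau=\eta_k\varepsilon+O(\varepsilon^2)$. If $B_k$ were equal to $M_k(L')$, then (12) would make $B_{k+1}-M_{k+1}(L')$ equal to

$$\rho_k^2\Big[1+e^{2(\tau-\varepsilon)/r}-\frac2r\big(e^\tau+se^{-\varepsilon/s}\big)\Big]=\frac{\rho_k^2Q_k}{r^2}\varepsilon^2+O(\varepsilon^3),$$

where $Q_k=(\eta_k-1)^2-(1+s\eta_k)^2/s$. The derivative of $B_{k+1}$ with respect to $B_k$, at $B_k=M_k$, is $1-\gamma\sigma_k$. By induction,

$$B_N-M_N(L')=\frac{\varepsilon^2\Pi_N}{r^2}\sum_{k<N}\frac{\rho_k^2}{\Pi_{k+1}}Q_k+O(\varepsilon^3),\qquad\Pi_k=\prod_{j<k}(1-\gamma\sigma_j)>0.$$

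Since $\rho_{k+1}^2=(1-\sigma_k)^\gamma\rho_k^2\ge(1-\gamma\sigma_k)\rho_k^2$, every weight $\rho_k^2/\Pi_{k+1}$ is at least $\rho_0^2$. If $p>r$, then

$$Q_k\to\frac{r^2}{(p-r)^2}\Big(1-\frac{(p-1)^2}s\Big)>0.$$

If $p=r$, then $Q_k\to\infty$ because $s<1$. We can therefore fix $N$ so that the sum is positive. Then $B_N>M_N(L')$ for all small $\varepsilon>0$.

As $\varepsilon\downarrow0$, we have $m_k\to\rho_k$ and $B_k\to M_k$. This gives the first, third and fourth conditions in (13). The second is equivalent to $(B_i/M_i)^{p/2}\ge e^{-\varepsilon/s}$. It holds for small $\varepsilon$, because the left side is $1+\eta_i\varepsilon+O(\varepsilon^2)$ with $\eta_i\ge0$. $\square$

### 4.3 The sharp constant without knowing $L$ or $s$

For $p\ge2$ and $s<p-1$, the obstructions in (a) and (c) affect only lower-order terms. Let $P=p-1$ and $K(\beta)=pc\,\beta^{p/2}/(1+\beta)$. Set $\alpha_0=\alpha_1=0$, and for $k\ge2$ define

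$$\nu_k=\frac{\max\{0,\log(1/h_k)\}}{\log k},\qquad\beta_k=\frac P{1+2\nu_k},\qquad t_k=\Big(\frac{h_k}{K(\beta_k)\,k^{p/2}}\Big)^{1/P},$$

$$\alpha_k=\frac1{h_k}\min\Big\{t_k,\ \frac R2,\ \frac{2c(R/2)^p}{h_k}\Big\}.\tag{14}$$

The scaling $h_k^{1/(p-1)}$ is that of rescaled gradient descent [11], and $\beta_k$ serves as an estimate of $\gamma-1$. For $p=2$, the uncapped rule is $\alpha_k=(1+\nu_k)/(ck)$.

**Theorem 4 (Sharp asymptotic adaptivity).** Let $p\ge2$. For every $0\le s<p-1$ and $L\ge L_0$, the rule (14) satisfies $e_k\le(1+o(1))M_k(L)$, uniformly over $\mathcal F(L,s)$.

*Proof.* All constants below depend only on $p,c,R,L,s$.

If $d(x_k)\le R/2$, the step has length at most $R/2$. If $R/2<d(x_k)\le R$, the last cap and (6) give $e_{k+1}\le e_k$. Hence $e_k\le R^2$ and $h_k\le LR^s$ for all $k$. Since $1/K(\beta_k)=O((1+|\log h_k|)^{p/2})$, we have $t_k\to0$ uniformly. The caps are therefore inactive for large $k$.

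*Step 1: Normalization.* Put $\beta=\gamma-1$ and

$$\bar M_k=(\beta bk)^{-1/\beta},\qquad\bar\rho_k^2=b\bar M_k^\gamma=\frac{\bar M_k}{\beta k},\qquad\bar H_k=L\bar\rho_k^{\,s}=K(\beta)k^{p/2}\bar\rho_k^{\,P}.$$

Write $z=z_k=e_k/\bar M_k$, $q=h_k/\bar H_k$ and $T=t_k/\bar\rho_k$. By (2) and (6),

$$e_{k+1}\le e_k-\bar\rho_k^2G,\qquad G=\frac2r\Big(\frac{z^{p/2}T}q+sTq^{1/s}\Big)-T^2.\tag{15}$$

When $s=0$, the term containing $q^{1/s}$ is absent and $q\le1$.

The sequence $\bar H_k$ is a constant multiple of $k^{-\nu}$, where $\nu\ge0$ solves $\beta=P/(1+2\nu)$. Also, $\log K(P/(1+2\nu'))$ is nonincreasing and $p$-Lipschitz in $\nu'\ge0$. Since $T^P=qK(\beta)/K(\beta_k)$, we obtain

$$P\log T=\log q+O\Big(\frac{1+|\log q|}{\log k}\Big),\qquad T^P\ge(1-o(1))\,q\ \text{ when }q\le1.\tag{16}$$

Because $s<P$, this implies $T^2\le\frac srTq^{1/s}+O(1)$ for large $k$. Consequently,

$$G\ge\frac{2z^{p/2}T}{rq}+\frac srTq^{1/s}-O(1).\tag{17}$$

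*Step 2: If $p=2$, then $z_k$ is bounded.* In this case (15) and (17) give

$$e_{k+1}\le e_k-\frac{1+\nu_k}{ck}\big(2ce_k+\omega^*(h_k)\big)+O(k^{-1-1/\beta}).$$

Suppose that $e_k=O(k^{-a})$ with $0\le a<1/\beta=r/(1-s)$. This holds for $a=0$. Let $a'=2+2as/r$, so that $a'>a+1$.

Either $\omega^*(h_k)\ge ca'e_k$, or else $h_k=O(k^{-as/r})$ and hence $\nu_k\ge as/r-o(1)$. In both cases, for large $k$,

$$e_{k+1}\le\Big(1-\frac{a+1}k\Big)e_k+O(k^{-1-1/\beta}).$$

Induction on $k$ gives $e_k=O(k^{-\min\{a+1/2,\,1/\beta\}})$. Finitely many repetitions prove the claim.

*Step 3: For each $\varepsilon>0$, there is $\delta>0$ such that $G\ge(1+\delta)z$ whenever $k$ is large and $z\ge1+\varepsilon$.* Suppose not. Then along some sequence of instances and indices $k\to\infty$,

$$\limsup G/z\le1,\qquad q\to q_*\in[0,\infty],\qquad z\to z_*\in(1,\infty].$$

We rule out three cases.

- *Case $q_*=\infty$.* Here $s>0$, and (17) forces both $Tq^{1/s}/z$ and $z^{p/2-1}T/q$ to stay bounded. For $p=2$, the first bound contradicts Step 2. For $p>2$, the first bound and (16) give $z^{p/2-1}T/q\ge q^{(P-1)(1/s-1/P)/2+o(1)}\to\infty$, contradicting the second.

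- *Case $q_*=0$, or $q_*<\infty$ with $z_*=\infty$.* Here $T^2/z\to0$, so $G/z\ge\frac2rz^{p/2-1}T/q-o(1)$. By (16), this tends to infinity if $p>2$. If $p=2$, its lower limit is at least $2/r>1$.

- *Case $0<q_*<\infty$ and $z_*<\infty$.* Put $S=q_*^{1/P}/\sqrt{z_*}$. If $s=0$, then $S<1$ and $G/z\to2S^{1-P}-S^2>1$. If $s>0$, then $z_*>1$ and $P>s$ give
$$\lim G/z>2S\,J_s(P\log S)-S^2,\qquad J_s(\lambda)=\frac{e^{-\lambda}+se^{\lambda/s}}{1+s}.$$
For $s\le1$, inequality (8) says that $J_s(\lambda)\ge\cosh\lambda$. For $s>1$, it follows that $J_s(s\lambda)=J_{1/s}(-\lambda)\ge\cosh\lambda$. The function $J_s$ is convex and minimal at $0$, and $P\ge\max\{1,s\}$. Thus $J_s(P\lambda)\ge\cosh\lambda$, which gives $\lim G/z>1$.

*Step 4: Conclusion.* By (15),

$$z_{k+1}\le\Big(z_k-\frac G{\beta k}\Big)\Big(1+\frac1k\Big)^{1/\beta}.$$

For large $k$, Step 3 gives $z_{k+1}\le(1-\frac\delta{2\beta k})z_k$ when $z_k\ge1+\varepsilon$. Otherwise, (17) gives $z_{k+1}\le1+\varepsilon+O(1/k)$. Hence $\limsup z_k\le1+\varepsilon$, uniformly over the class. Since $\bar M_k\sim M_k$ by (5), the theorem follows. $\square$

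### 4.4 A refined rate for DC-SG

Let $E_k$ be the certificate of DC-SG started from the bound $R^2$, and put $\bar p=\max\{2,p\}$. By [1, Propositions 1–3], we have $e_k\le E_k\le R^2$ and $\alpha_k\le cE_k^{p/2}/h_k^2$. Moreover, each iteration is of one of two types:

1. $\alpha_k=cE_k^{p/2}/h_k^2$ and $E_{k+1}\le E_k-\alpha_k^2h_k^2$;
2. $E_{k+1}\le(1-1/\bar p)E_k$.

**Theorem 5 (Optimal order of DC-SG).** Let $0<s\le\min\{1,p-1\}$ and $L\ge L_0$. On $\mathcal F(L,s)$,

$$E_k\le\tfrac32\,M_k\big((\bar p^2+\bar p)L\big)\qquad\text{for all }k.$$

*Proof.* Let $V_k=e_k+\bar pE_k$. For an iteration of type 1, apply (7) with $\Delta=cE_k^{p/2}=\alpha_kh_k^2$. Its right side equals $-bE_k^\gamma/r-s\alpha_k^2h_k^2$. Dropping the objective gap in (6) then gives

$$e_{k+1}\le e_k+2\alpha_k^2h_k^2-bE_k^\gamma/r.$$

Hence $V_{k+1}\le V_k-bE_k^\gamma/\bar p$. For an iteration of type 2,

$$V_{k+1}\le(\bar p+1)E_{k+1}\le(\bar p-1/\bar p)E_k\le V_k-E_k/\bar p.$$

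This implies the same bound, because $bE_k^\gamma\le E_k$.

Thus $w_k=V_k/(\bar p+1)$ satisfies $w_k\le E_k$ and $w_{k+1}\le w_k-bw_k^\gamma/(\bar p^2+\bar p)$. Since $r\le2$, comparison with (1) gives $w_k\le M_k((\bar p^2+\bar p)L)$. Finally, $E_k\le V_k/\bar p\le\frac32w_k$. $\square$

**Remark 2 (The threshold $s=1$ for DC-SG).** No bound of this form holds for $s>1$. Take $f(x)=\omega(|x|)$ on $\mathbb R$ and $x_0=R$. While $|x_k|\ge R/2$, each DC-SG step has length at most $2^scR^{p-s}/L$. Halving the distance therefore takes $\Omega(L)$ iterations, whereas (1) needs only $O(L^{2/(1+s)})$.

### 4.5 Comparison with the state of the art

Table 1 lists the guarantees on $\mathcal F(L,s)$.

**Table 1.** A checkmark means that the method uses the quantity. The methods that do not use $f^\star$ use $p$, $c$ and $R$.

| Method | $f^\star$ | $L$ | $s$ | Squared-distance guarantee |
|---|:-:|:-:|:-:|---|
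| Polyak [2, 3] | ✓ | – | – | Exact for $s=0$ |
| DecayGD [2] | – | ✓ | – | Exact for $s=0$ and large $L$ |
| DC-SG [1] | – | – | – | $O(k^{-1/(p-1-s)})$ for $s<p-1$ |
| DC-SG, Theorem 5 | – | – | – | Optimal up to constants for $s\le1$ |
| Rule (14) | – | – | – | $(1+o(1))M_k$ for $p\ge2$, $s<p-1$ |
| MC-SG | – | – | ✓ | Exact for $p\ge2$, $s\le1$ |

The closest exact result is Wang's [2]. Theorem 2 extends it from $s=0$ to all $s$, and to methods without a span restriction. Guille-Escuret et al. [12] proved that the contraction factor $1-\mu^2/L^2$ is optimal under a restricted secant inequality and an upper error bound. Their class does not require convexity. In our class, convexity supplies the extra term in Lemma 1, and the optimal factor is $1-\mu/L$.

Faster rates under upper growth bounds are studied in [7, 8]. He et al. [13] show that the Polyak stepsize adapts to Hölder smoothness and growth, using $f^\star$. Without $f^\star$ or $L$, Levy [14] obtains linear convergence on smooth strongly convex functions by weighting with observed gradient norms. Further adaptive methods appear in [15, 16]. These adaptivity results concern the order of convergence. To our knowledge, Theorems 1, 3 and 4 are the first to address adaptivity at the exact minimax value under shrinking subgradients.

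Condition (3) is weaker than Hölder continuity of the gradient. Our lower bound therefore does not preclude acceleration on the smaller class of smooth functions.

## 5 Conclusion

The recursion (1) is the exact minimax rate under Hölder growth and shrinking subgradients. For $p\ge2$, it can be attained at every iteration without $L$ or $f^\star$ if and only if $s\le1$. For $s<p-1$, its leading constant can be attained without knowing $s$ as well.

The case $1<p<2$ is only partly settled. There DC-SG is optimal up to constants, and exact adaptivity without function values fails for $s>(p-1)^2$. We have not decided whether it is possible for $0<s\le(p-1)^2$, or whether function values restore it when $f^\star$ is unknown.

## References

[1] K. Weraarchakul and Y. Zheng. Distance-certified Polyak-type stepsizes for subgradient methods under Hölder growth. arXiv:2611.19788, 2026.

[2] A. L. Wang. Optimal subgradient methods for Lipschitz convex optimization with error bounds. arXiv:2512.13863, 2025.

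[3] B. T. Polyak. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.*, 9(3):14–29, 1969.

[4] J.-L. Goffin. On convergence rates of subgradient optimization methods. *Math. Program.*, 13:329–347, 1977.

[5] P. R. Johnstone and P. Moulin. Faster subgradient methods for functions with Hölderian growth. *Math. Program.*, 180:417–450, 2020.

[6] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[7] B. Grimmer. Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. *SIAM J. Optim.*, 29(2), 2019.

[8] B. Goujaud, A. Taylor and A. Dieuleveut. Optimal first-order methods for convex functions with a quadratic upper bound. arXiv:2205.15033, 2022.

[9] M. Barré, A. Taylor and A. d'Aspremont. Complexity guarantees for Polyak steps with momentum. *COLT*, 2020.

[10] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

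[11] A. Wilson, L. Mackey and A. Wibisono. Accelerating rescaled gradient descent: fast optimization of smooth functions. *NeurIPS*, 2019.

[12] C. He, W. Gao, B. Jiang, M. Udell and S. Zhang. New results on the Polyak stepsize: tight convergence analysis and universal function classes. Preprint, 2025.

[13] C. Guille-Escuret, A. Ibrahim, B. Goujaud and I. Mitliagkas. Gradient descent is optimal under lower restricted secant inequality and upper error bound. *NeurIPS*, 2022.

(In Section 4.5, Guille-Escuret et al. is entry [13] of this list and He et al. is entry [12].)

[14] K. Y. Levy. Online to offline conversions, universality and adaptive minibatch sizes. *NeurIPS*, 2017.

[15] Y. Malitsky and K. Mishchenko. Adaptive gradient descent without descent. *ICML*, 2020.

[16] L. Jiang, K. Tang and Z. Zhang. Optimal parameter-free first-order methods for convex optimization with unknown growth and smoothness. arXiv:2607.11878, 2026.
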